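\documentclass[preprint]{elsarticle}

\usepackage{amsthm,amsmath,amssymb,amsfonts}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Zbb}{\mathbb{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{The Optimal Number of Mistakes in Emulating\\ an Expert Projective Cone Scheduler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An expert schedules $n$ queues with a projective cone scheduler whose
matrix is unknown, and a learner tries to predict each decision. The
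existing guarantee for this problem concerns a surrogate loss, which
can vanish even if every prediction is wrong. We determine the number
of wrong predictions. Over $T$ time slots with arbitrary bounded
arrivals, the optimal expected number is $(nq/2+o(1))\log_2T$. Here
$q=n(n+1)/2-1$, or one less if the capacity region is a simplex. This
holds for every down-closed set of configurations, and the lower bound
holds for almost every expert. If the arrivals do not depend on the
expert, the number falls to at most $(q+o(1))\log_2T$, a saving of a
factor $n/2$. An example shows that this second constant is optimal up
to a factor $1+O(1/n)$. Given a scheduling oracle, one polynomial-time
algorithm attains both rates for almost every expert with no knowledge
of the arrival process. The proofs connect cone scheduling with
Diophantine approximation and the perceptron cycling theorem.
\end{abstract}

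\end{frontmatter}

\section{Introduction\label{sec:intro}}

A projective cone scheduler (PCS) that faces a backlog $x$ selects the
configuration $s$ maximizing $\ip{s}{Bx}$. A wide range of matrices
$B$ give maximal throughput~\cite{Armony,Ross}, so stability theory
does little to single one out. Master~\cite{Master} proposed learning
the scheduler from an expert, with the aim of reproducing the expert's
decisions. For $n$ queues and $T$ time slots, his multiplicative
weights algorithm has average loss $O(\ln(T)\sqrt{\ln(n)/T})$. This
loss is small whenever the predicted and actual configurations have
similar scores relative to the backlog, so it does not measure how
often they differ. Master also asked whether information about the
arrival process allows faster learning.

In this paper, we count the slots in which the learner and the expert
disagree. Let $q=n(n+1)/2-1$, reduced by one if the capacity region is
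a simplex. In the model of~\cite{Master}, arrivals may react to the
expert's past decisions. We prove that with bounded arrivals of this
kind the optimal expected number of mistakes is
\begin{equation}
  \left(\frac{nq}{2}+o(1)\right)\log_2T,
  \label{eq:main}
\end{equation}
provided that the bound on the arrivals exceeds a constant determined
by the configurations. The leading constant, which is about $n^3/4$,
is the same for a switch, a wireless network, or a bank of independent
servers. No learner improves on it for a set of experts of positive
measure.

We then answer the question about the arrival process. If the arrivals
are exogenous, meaning that they do not depend on the expert, then
$(q+o(1))\log_2T$ mistakes suffice. No stationarity or stability is
needed. This constant is about $n^2/2$, and for independent servers we
match it up to a factor $1+O(1/n)$. Thus dependence of the arrivals on
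the expert makes emulation harder by a factor of about $n/2$. For
independent and identically distributed (i.i.d.) arrivals in the
interior of the capacity region, the number of mistakes is
$O(n^3\ln\ln T)$.

The problem is an instance of online inverse linear
optimization~\cite{Barmann,Gollapudi}, for which regret bounds
independent of the horizon are now known~\cite{Cai,Sakaue,Gupta}.
Regret limits mistakes only when scores are separated by a margin, and
here the margin shrinks as the backlog grows. The finite mistake
bounds of Kitaoka~\cite{Kitaoka} likewise require a uniform margin.
The best general tool that we know of is the cutting-plane method of
Maass and Tur\'an~\cite{Maass}. Applied to $\Theta(n^2)$ integer
features of size $O(T)$, it gives $O(n^4\ln T)$ mistakes. We are not
aware of an earlier lower bound on mistakes for cone schedulers.

Our algorithms use familiar tools: randomized
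halving~\cite{LW,HKS,CB} and random sampling from a convex version
space~\cite{BV}. The new content is the pair of matching lower bounds
and the separation between the two kinds of arrivals. For
(\ref{eq:main}), we steer the queues to lattice points at which the
expert's decisions are the binary digits of its parameters. Such
points exist by a classical transference argument~\cite{Cassels}. The
resulting statement for almost every parameter is in the spirit of
Rissanen's bound in universal coding~\cite{Rissanen}.

The exogenous bound is related to online learning with a known
sequence of instances~\cite{BKM}. However, knowing the arrivals does
not reveal the backlogs, which depend on $B$. We show that the whole
family of schedulers nevertheless generates only $O(T^{2q})$
trajectories. The closest earlier result is the fluctuation bound of
Sharifnassab, Tsitsiklis and Golestani~\cite{STG}, which compares a
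MaxWeight trajectory with a fluid solution. We need to compare two
different schedulers under arbitrary common arrivals, and we do so
with the perceptron cycling theorem~\cite{Block}. That theorem has
also been used to analyze herding~\cite{Gelfand}.

Section~\ref{sec:dynamics} describes the model and
Section~\ref{sec:algos} gives the algorithms. Section~\ref{sec:lower}
completes the proof of (\ref{eq:main}). Section~\ref{sec:exo} treats
exogenous arrivals, and Section~\ref{sec:demo} demonstrates that the
resulting bound is nearly exact. Extensions and open problems appear
in Sections~\ref{sec:extensions} and~\ref{sec:conclusions}.

\section{Projective Cone Scheduling Dynamics\label{sec:dynamics}}

There are $n\ge2$ queues and a finite set $\Scal\subset\Zbb_+^n$ of
configurations. We assume that $\Scal$ contains the unit vectors
$e_1,\dots,e_n$ and is down-closed: if $s\in\Scal$, then every vector
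of $\Zbb_+^n$ below $s$ is in $\Scal$. Let
$D=\max_{s\in\Scal}\norm{s}_\infty$. Starting from $x_0=0$, the
backlog evolves as
\begin{equation*}
  s_t=\mu(x_t;B),\qquad d_t=\min\set{s_t,x_t},\qquad x_{t+1}=x_t-d_t+a_t,
\end{equation*}
where $a_t\in\Zbb_+^n$ is the arrival vector and
$\mu(x;B)=\arg\max_{s\in\Scal}\ip{s}{Bx}$. Ties are broken by a fixed
known order. The arrivals are \emph{$A$-bounded} if
$\norm{a_t}_\infty\le A$ for all $t$. We call $(x_t,s_t)_{t<T}$ the
\emph{record} of length $T$, and we write
$X_T=\max\set{2,\max_{t<T}\norm{x_t}_\infty}$.

Let $p=n(n+1)/2$. As in~\cite{Master}, we normalize $B$ to lie in the
$(p-1)$-dimensional simplex $\Delta$ of symmetric matrices with
non-negative diagonal, non-positive off-diagonal, and
$\sum_{i\le j}\abs{B(i,j)}=1$. An \emph{expert} is a positive-definite
member of $\Delta$, and $\Bcal$ is the set of experts. ``Almost
every'' refers to Lebesgue measure.

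Unused service has little effect on the score. Let $s\in\Scal$,
$x\in\Zbb_+^n$ and $d=\min\set{s,x}$. Then $d\in\Scal$. If
$d(i)<s(i)$, then $(Bx)(i)\le B(i,i)x(i)\le D$. Hence
\begin{equation}
  \ip{s-d}{Bx}\le nD^2\qquad\text{for every }B\in\Delta.
  \label{eq:idle}
\end{equation}

We next identify the parameters that affect decisions. The capacity
region $P$ is the convex hull of $\Scal$. Apart from its $n$
coordinate facets, it has one or more \emph{outer facets}, each of the
form $\ip{\nu}{s}=1$ with $\nu\ge0$. There is exactly one outer facet
if and only if $P$ is a simplex. Define
\begin{equation*}
  q=\begin{cases}p-2&\text{if $P$ is a simplex,}\\ p-1&\text{otherwise.}\end{cases}
\end{equation*}
Let $\Dcal$ be the set of nonzero differences of two configurations.
If $P$ is a simplex, we include only differences of configurations on
the outer facet. No others matter in that case. Indeed, if $B\in\Bcal$
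and $x\ne0$, then $\ip{x}{Bx}>0$, so $Bx$ has a positive coordinate.
The optimal face of $P$ then omits the vertex $0$ and lies in the
outer facet. In both cases, $\mu(x;B)$ is determined by the signs of
$\ip{\delta}{Bx}$ for $\delta\in\Dcal$, and the decisions of two
experts at the same backlog differ by an element of
$\Dcal\cup\set{0}$.

Let $N$ be the space of symmetric matrices $H$ with $H\delta=0$ for
all $\delta\in\Dcal$. It is spanned by $\nu\nu^\top$ if $P$ is a
simplex and is $\set{0}$ otherwise. Its orthogonal complement among
symmetric matrices, for the Frobenius inner product, has dimension
$q+1$. Let $\bar B$ be the projection of $B\in\Bcal$ on this
complement, scaled to unit length. Then
\begin{equation}
  B\delta=\kappa(B)\,\bar B\delta\quad\text{for all }\delta\in\Dcal,
  \qquad\text{where }0<\kappa(B)\le2.
  \label{eq:sphere}
\end{equation}
An expert's decisions therefore depend only on the point $\bar B$ of a
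$q$-dimensional sphere.

\begin{lemma}\label{lem:count}
  On a finite nonempty set $Z$ of backlogs, the experts induce at most
  $(9\abs{\Scal}^2\abs{Z})^q$ different maps $\mu(\cdot;B)$.
\end{lemma}
\begin{proof}
  The map is determined by the signs of at most
  $M=\abs{\Scal}^2\abs{Z}$ linear functions of $\bar B\in\Rbb^{q+1}$.
  An arrangement of $M$ hyperplanes in $\Rbb^q$ has at most
  $\sum_{i\le q}2^i\binom{M}{i}\le(2M+1)^q$
  faces~\cite{Edelsbrunner}. Slicing $\Rbb^{q+1}$ by a generic affine
  hyperplane and its negative shows that there are at most
  $2(2M+1)^q+1\le(9M)^q$ sign patterns.
\end{proof}

\section{The Learning Algorithm\label{sec:algos}}

In slot $t$ the learner sees $x_t$, predicts $\hat s_t$, and then sees
$s_t$. It knows $\Scal$ and may randomize. Our loss is the probability
of a mistake:
\begin{equation*}
  \ell_t=\Pr(\hat s_t\ne s_t),\qquad L_T=\sum_{t<T}\ell_t .
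\end{equation*}
The probability is over the learner's randomization. The bounds in
this section hold along every sequence of backlogs.

This loss is stricter than the one in~\cite{Master}. Take
$\Scal=\set{0,e_1,e_2}$, $B\propto I$ and $a_t=(2,1)$. For $t\ge1$ we
have $x_t=(t+1,t)$, and the expert serves queue~1. The estimate
$\mathrm{diag}(1,1+2/t)$ has surrogate loss $O(1/t)$, yet it serves
queue~2 in every one of these slots.

\subsection{An Algorithm for Every Expert}

Algorithm~\ref{algo:vote} starts from a probability measure $\pi$ on
$\Delta$ and takes a randomized vote among the matrices that agree
with the observations.

\begin{algorithm}
  \SetKwInOut{Input}{Input}
  \SetKwInOut{Output}{Output}
  \Input{a prior $\pi$; observations $(x_0,s_0),(x_1,s_1),\dots$}
  \Output{predictions $\hat s_0,\hat s_1,\dots$}
  $V_0\leftarrow\Delta$\;
  \For{$t=0,1,\dots$}{
    $f_t(s)\leftarrow\pi\set{B\in V_t:\mu(x_t;B)=s}/\pi(V_t)$ for $s\in\Scal$\;
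    draw $\hat s_t$ from a distribution that gives each $s$ probability
    at least $\max\set{0,1+\tfrac12\log_2f_t(s)}$\;
    $V_{t+1}\leftarrow\set{B\in V_t:\mu(x_t;B)=s_t}$\;
  }
  \caption{Emulation by a Randomized Vote\label{algo:vote}}
\end{algorithm}

\begin{lemma}\label{lem:vote}
  If $\pi(V_T)>0$, then Algorithm~\ref{algo:vote} is well defined for
  $T$ slots and $L_T\le\frac12\log_2(1/\pi(V_T))$.
\end{lemma}
\begin{proof}
  Suppose that $k\ge1$ of the lower bounds in line~4 are positive. By
  concavity their sum is at most $k(1-\frac12\log_2k)$, which is at
  most $1$ for every positive integer $k$. So the required
  distribution exists. We have $\ell_t\le\frac12\log_2(1/f_t(s_t))$
  and $f_t(s_t)=\pi(V_{t+1})/\pi(V_t)$, so the sum telescopes.
\end{proof}

\begin{theorem}\label{thm:upper}
  There is a prior for which Algorithm~\ref{algo:vote} satisfies
  \begin{equation}
    L_T\le\frac{nq}{2}\log_2X_T+\log_2\log_2X_T+O(n^3\ln(D+1))
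    \label{eq:upper}
  \end{equation}
  for every expert, every arrival sequence and every $T$. The implied
  constant is absolute.
\end{theorem}
\begin{proof}
  For $j\ge1$, put two experts in the same \emph{$j$-class} if they
  agree on $\set{0,\dots,2^j}^n$. By Lemma~\ref{lem:count}, the number
  $N_j$ of $j$-classes is at most $(9\abs{\Scal}^2(2^j+1)^n)^q$. For
  every $j$, place mass $1/(j(j+1)N_j)$ on one member of each
  $j$-class. For $j=\lceil\log_2X_T\rceil$, the set $V_T$ contains the
  $j$-class of the expert. Now apply Lemma~\ref{lem:vote} and
  $\abs{\Scal}\le(D+1)^n$.
\end{proof}

\subsection{A Polynomial-Time Algorithm}

The prior just constructed is expensive to work with.
Algorithm~\ref{algo:sample} uses the uniform prior and estimates the
vote by sampling. Like the algorithm of~\cite{Master}, it assumes an
oracle for $\mu(x;B)$ with $B\in\Delta$.

\begin{algorithm}
  \SetKwInOut{Input}{Input}
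  \SetKwInOut{Output}{Output}
  \Input{observations $(x_0,s_0),(x_1,s_1),\dots$}
  \Output{predictions $\hat s_0,\hat s_1,\dots$}
  $V_0\leftarrow\Delta$\;
  \For{$t=0,1,\dots$}{
    draw $(t+1)^2$ independent uniform matrices from $V_t$, up to a
    joint total variation error of $(t+1)^{-2}$\;
    $\hat f_t(s)\leftarrow$ the fraction of them that choose $s$ at $x_t$\;
    apply lines 4 and 5 of Algorithm~\ref{algo:vote} with $\hat f_t$ in place of $f_t$\;
  }
  \caption{Emulation by a Sampled Vote\label{algo:sample}}
\end{algorithm}

\begin{theorem}\label{thm:efficient}
  Let $0<\zeta<1$. For all experts outside a fraction $\zeta$ of the
  volume of $\Bcal$, the following holds for every arrival sequence
  and every $T$. Algorithm~\ref{algo:sample} satisfies
  (\ref{eq:upper}) with the additional term $\frac12\log_2(1/\zeta)$,
  and its running time and number of oracle calls are polynomial in
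  $n$, $T$ and $\ln(DX_T)$.
\end{theorem}
\begin{proof}
  Let $\pi$ be uniform on $\Delta$. We first show that
  \begin{equation}
    L_T\le\tfrac12\log_2(1/\pi(V_T))+5.
    \label{eq:sampled}
  \end{equation}
  Put $\phi(z)=\min\set{\ln4,\ln(1/z)}$ and $f=f_t(s_t)$. With exact
  samples, $\ell_t\le\Ebb\,\phi(\hat f_t(s_t))/\ln4$. If $f<1/4$, then
  $\phi\le\ln(1/f)$ everywhere. If $f\ge1/4$, then
  \begin{equation*}
    \phi(z)\le\ln(1/f)-(z-f)/f+8(z-f)^2\qquad(0\le z\le1).
  \end{equation*}
  This follows from Taylor's theorem for $z\ge1/4$, and it extends to
  $z<1/4$ because the right side is decreasing there. The estimate
  $\hat f_t(s_t)$ has mean $f$ and variance at most
  $\frac14(t+1)^{-2}$. Allowing for the sampling error, we get
  $\ell_t\le\frac12\log_2(1/f)+3(t+1)^{-2}$. Summing gives
  (\ref{eq:sampled}).

  For every $j$, discard the $j$-classes whose mass is below
  $\zeta\pi(\Bcal)/(j(j+1)N_j)$. This discards at most a fraction
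  $\zeta$ of $\Bcal$. Every matrix in
  $\frac{n+1}{n+2}\cdot\frac{I}{n}+\frac{1}{n+2}\Delta$ is strictly
  diagonally dominant, so $\pi(\Bcal)\ge(n+2)^{-p}$. For the remaining
  experts, the bound follows from (\ref{eq:sampled}) as in
  Theorem~\ref{thm:upper}.

  Up to a null set, $V_t$ is the polytope in $\Delta$ defined by
  $\ip{s_\tau-s}{Bx_\tau}\ge0$ for $\tau<t$ and $s\in\Scal$. It has
  positive volume, its inequalities have integer coefficients of size
  $O(DX_T)$, and a separation oracle for it takes $t$ calls to $\mu$.
  Such a polytope can be rounded by the ellipsoid method~\cite{GLS}
  and then sampled almost uniformly~\cite{DFK} in polynomial time.
\end{proof}

In particular, Algorithm~\ref{algo:sample} satisfies (\ref{eq:upper})
for almost every expert, up to an additive constant that depends on
the expert.

\section{A Matching Lower Bound\label{sec:lower}}

With $A$-bounded arrivals we have $X_T=O(T)$, so
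Theorem~\ref{thm:upper} gives the upper bound in (\ref{eq:main}). We
now show that it cannot be improved for any $\Scal$.

\begin{theorem}\label{thm:lower}
  Fix $\Scal$ and $A\ge D+n\abs{\Scal}^2+1$.
  \begin{enumerate}
  \item[(a)] Let $0<\eta<1$. One can assign to almost every expert $B$
    an $A$-bounded arrival sequence $a^B$ with the following property.
    For every learner and almost every $B$, the loss on $a^B$
    satisfies
    \begin{equation*}
      \liminf_{T\to\infty}\frac{L_T}{\log_2T}\ge\frac{(n-\eta)q}{2}.
    \end{equation*}
  \item[(b)] Taking the supremum over experts and $A$-bounded
    arrivals, and allowing the learner to know $T$, we have
    \begin{equation*}
      \inf_{\text{learners}}\ \sup_{B,\,a}\ L_T=\left(\frac{nq}{2}+o(1)\right)\log_2T.
    \end{equation*}
  \end{enumerate}
\end{theorem}

The proof needs backlogs that lie extremely close to a decision
boundary. They come from the following standard consequence of the
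transference principle~\cite{Cassels}, which we prove for
completeness.

\begin{lemma}\label{lem:transfer}
  For almost every $\alpha\in\Rbb^n$, every $\gamma>0$ and all
  sufficiently large $Y$, each $\xi\in\Rbb^n$ admits a vector $v$ with
  \begin{equation*}
    \xi+v\in\Zbb^n,\qquad\norm{v}_\infty\le Y,\qquad\abs{\ip{\alpha}{v}}\le Y^{-(n-1)+\gamma}.
  \end{equation*}
\end{lemma}
\begin{proof}
  Fix a rational $\sigma>0$. For nonzero $z\in\Zbb^n$, the vectors
  $\alpha$ in a bounded set with
  $\abs{\ip{\alpha}{z}}<\norm{z}_\infty^{-(n-1)-\sigma}$ have measure
  $O(\norm{z}_\infty^{-n-\sigma})$, which is summable over $z$. By the
  Borel--Cantelli lemma, almost every $\alpha$ has a constant $c>0$
  with $\abs{\ip{\alpha}{z}}>c\norm{z}_\infty^{-(n-1)-\sigma}$ for all
  such $z$. For large $R$, the symmetric convex body
  \begin{equation*}
    K=\set{v:\norm{v}_\infty\le R,\ \abs{\ip{\alpha}{v}}\le cR^{-(n-1)-\sigma}}
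  \end{equation*}
  thus contains no nonzero integer point, and its volume is
  $\Omega(R^{-\sigma})$. Its successive minima are all at least $1$,
  and by Minkowski's second theorem their product is at most
  $2^n/\mathrm{vol}(K)$. Hence a dilate $O(R^\sigma)K$ contains $n$
  linearly independent integer vectors. Rounding the coordinates of
  $\xi$ in this basis gives $v$ with
  $\norm{v}_\infty=O(R^{1+\sigma})$ and
  $\abs{\ip{\alpha}{v}}=O(R^{-(n-1)})$. Take $R$ to be a small
  multiple of $Y^{1/(1+\sigma)}$, with $\sigma$ small in terms of
  $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
  Call an expert $B_0$ \emph{generic} if $\ip{\delta}{B_0\delta'}\ne0$
  for all nonzero $\delta,\delta'\in\Scal-\Scal$. Almost every expert
  is generic. We work in a neighborhood of a generic $B_0$. Its
  off-diagonal entries are strictly negative, so it is an irreducible
  nonsingular M-matrix and all entries of $B_0^{-1}$ are positive.

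  \medskip\noindent\emph{Step 1: coordinates.}
  Call $(\delta,y)$ a \emph{wall} if $y$ is strictly positive,
  $\delta=s^+-s^-$ for an edge $[s^-,s^+]$ of an outer facet, and this
  edge is exactly the face of $P$ that maximizes $\ip{\cdot}{B_0y}$.
  Fix an edge of an outer facet with normal $\nu$. The normal cone of
  the edge has dimension $n-1$ and contains $\nu$, and $B_0^{-1}\nu$
  is strictly positive. So the vectors $y$ that form a wall with this
  edge fill a nonempty open subset of the hyperplane
  $\ip{B_0\delta}{y}=0$.

  Suppose that a symmetric matrix $H$ satisfies $\ip{\delta}{Hy}=0$
  for all walls. Then $H\delta=\lambda_\delta B_0\delta$ for each of
  these edge vectors $\delta$, with some scalar $\lambda_\delta$.
  Symmetry gives
  \begin{equation*}
    \lambda_\delta\ip{\delta'}{B_0\delta}=\ip{\delta'}{H\delta}
    =\lambda_{\delta'}\ip{\delta'}{B_0\delta},
  \end{equation*}
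  so by genericity the scalars are all equal. The edges of an outer
  facet span the hyperplane parallel to it, and distinct outer facets
  are not parallel. Thus the edge vectors span the same space as
  $\Dcal$, and $H\in\Rbb B_0+N$. This subspace has codimension $q$. We
  can therefore choose walls $(\delta_k,y_k)$, $k=1,\dots,q$, for
  which the functions $H\mapsto\ip{\delta_k}{Hy_k}$ are linearly
  independent. Write $\delta_k=s_k^+-s_k^-$ and define
  \begin{equation*}
    \theta(k)=\frac{\ip{\delta_k}{By_k}}{\ip{\delta_k}{B\delta_k}},\qquad k=1,\dots,q.
  \end{equation*}
  By (\ref{eq:sphere}), $\theta$ depends only on $\bar B$. Its
  coordinates vanish at $B_0$ and have independent differentials
  there. So $\theta$ is a smooth chart on the sphere near $\bar B_0$,
  and we write $\bar B(\theta)$ for its inverse. The map
  $B\mapsto\theta$ is a submersion near $B_0$, so ``almost every $B$''
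  and ``almost every $\theta$'' are interchangeable.

  By continuity, we can choose a cube $U$ centered at $0$ so small
  that $\bar B(\cdot)$ is Lipschitz on $U$, each $\theta\in U$ comes
  from an expert near $B_0$, and the following hold on $U$ for some
  positive constants $y_-$, $y_+$, $\rho$ and $\rho'$.
  \begin{itemize}
  \item The coordinates of $y_k-\theta(k)\delta_k$ lie in $[y_-,y_+]$.
  \item $\abs{\ip{\delta}{\bar B(\theta)e_i}}\ge\rho$ and
    $\ip{\delta}{\bar B(\theta)\delta}\ge\rho$ for all
    $\delta\in\Dcal$ and all $i$.
  \item Suppose that a positive multiple of $x$ is within $\rho'$ of
    $y_k-c(k)\delta_k$ for some $c\in U$. Then the expert chooses
    $s_k^+$ at $x$ if $\ip{\delta_k}{\bar B(\theta)x}>0$, and $s_k^-$
    if this quantity is negative.
  \end{itemize}

  \medskip\noindent\emph{Step 2: backlogs that read one digit.}
  Repeated halving of $U$ along coordinate $k$ defines the binary
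  digits of $\theta(k)$. Choose an integer $m$ so large that
  $\Lambda=2^{m/(q(n-\eta))}$ satisfies $\Lambda y_->3y_+$. We read
  the digits in batches $u=0,1,\dots$. Batch $u$ reads the next $m$
  digits of $\theta(k)$, where $k=1+(u\bmod q)$. During this batch put
  \begin{equation*}
    X=\Lambda^u,\qquad\epsilon=X^{-(n-\eta)}=2^{-um/q},\qquad Y=X^{1-\eta/(2n)}.
  \end{equation*}
  Implied constants below do not depend on $u$. Before a digit is
  read, the earlier digits confine $\theta$ to a box $Q$ whose sides
  are all of order $\epsilon$. Let $c$ be its center. The new digit
  says whether $\theta(k)>c(k)$.

  The \emph{test state} for the $i$th digit of the batch is the
  lexicographically first integer point
  \begin{equation*}
    x=(1+i/m)X\,(y_k-c(k)\delta_k)+v
  \end{equation*}
  such that $\norm{v}_\infty\le Y$ and
  $\abs{\ip{\delta_k}{\bar B(\theta')v}}\le\epsilon Y$ for some
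  $\theta'\in Q$. It is a function of the earlier digits alone. We
  claim that for almost every $\theta$ and all large $u$:
  \begin{enumerate}
  \item[(i)] the test state exists;
  \item[(ii)] the expert chooses $s_k^+$ there if $\theta(k)>c(k)$,
    and $s_k^-$ otherwise;
  \item[(iii)] it exceeds the previous test state in every coordinate.
  \end{enumerate}

  For (i), note that $\epsilon Y^n=X^{\eta/2}\ge Y^{\eta/2}$. Apply
  Lemma~\ref{lem:transfer} with $\gamma=\eta/2$, $\theta'=\theta$ and
  $\alpha=\bar B(\theta)\delta_k$. The lemma applies for almost every
  expert, because $B\mapsto B\delta_k$ maps the symmetric matrices
  onto $\Rbb^n$ and the property in the lemma is unchanged by scaling
  $\alpha$.

  For (ii), the definition of $\theta(k)$ gives
  \begin{equation*}
    \ip{\delta_k}{\bar B(\theta)x}
    =(1+i/m)X\ip{\delta_k}{\bar B(\theta)\delta_k}\bigl(\theta(k)-c(k)\bigr)
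    +\ip{\delta_k}{\bar B(\theta)v}.
  \end{equation*}
  The last term is $O(\epsilon Y)$, since
  $\norm{\theta-\theta'}=O(\epsilon)$. By the Borel--Cantelli lemma,
  for almost every $\theta$ and all large $j$, the distance from
  $\theta(k)$ to the $j$th halving point is at least $2^{-j}j^{-2}$.
  The first term therefore has absolute value
  $\Omega(\epsilon X/\ln^2X)$, and it determines the sign. Since
  $Y/X\to0$, the third property of $U$ gives (ii).

  For (iii), consecutive test states in a batch differ in each
  coordinate by at least $Xy_-/m-O(\epsilon X+Y)>0$. Between batches,
  the claim follows from $\Lambda y_->3y_+$.

  \medskip\noindent\emph{Step 3: moving between test states.}
  We must reach the next test state without revealing anything about
  its digit. Consider the path of unit steps from the previous test
  state that raises coordinate~1, then coordinate~2, and so on. Call
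  an intermediate point $z$ \emph{unsafe} if
  $\abs{\ip{\delta}{\bar B(c)z}}<\rho/2$ for some $\delta\in\Dcal$.
  Along each of the $n$ straight segments, $\ip{\delta}{\bar B(c)z}$
  is monotone and changes by at least $\rho$ per step. So there are at
  most $n\abs{\Dcal}$ unsafe points. Delete them.

  At a remaining point $z$, the quantity
  $\ip{\delta}{\bar B(\theta)z}$ varies over $Q$ by
  $O(\epsilon X)=o(1)$, because $n-\eta>1$. For large $u$ its sign is
  thus constant on $Q$, and the expert's decision at $z$ is the
  decision of the center $c$.

  Let the backlog visit the remaining points in order, by setting
  $a_t=x_{t+1}-x_t+d_t$. These arrivals are non-negative and at most
  $D+n\abs{\Dcal}+1\le A$ in each coordinate. We begin at some batch
  $u_0$, treat the digits of earlier batches as given, and travel from
  $x_0=0$ to the first test state in the same way.

  Let $G(u_0)$ be the set of $\theta$ for which (i)--(iii) and the
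  claim about intermediate points hold throughout this construction.
  The sets $G(u_0)$ are measurable and cover almost all of $U$. Every
  slot increases $\norm{x_t}_1$, so batch $u$ ends within
  $O(\Lambda^u)$ slots. For $\theta\in G(u_0)$, the first $T$ slots
  therefore contain at least
  \begin{equation*}
    J_T=m\log_\Lambda T-O(1)=(n-\eta)q\log_2T-O(1)
  \end{equation*}
  tests, where the integer $J_T$ does not depend on $\theta$.

  \medskip\noindent\emph{Step 4: counting mistakes.}
  Fix $u_0$ and a learner, and draw $\theta$ uniformly from $U$. Its
  digits are independent fair coins. Before each test, the earlier
  digits determine a history: the constructed backlogs, the decisions
  prescribed by (ii) at earlier tests, and the decisions of the box
  centers elsewhere. Run the learner on this history, and guess that
  $\theta(k)>c(k)$ exactly when it predicts $s_k^+$. If the history is
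  undefined, make a fixed guess. Each guess is independent of its
  digit, so the indicators of wrong guesses are independent fair
  coins. Let $W_J$ be the sum of the first $J$ of them.

  On $G(u_0)$ the history is the true one and every wrong guess is a
  mistake. By the strong law of large numbers, Fubini's theorem and
  bounded convergence, $\Ebb[W_J\mid\theta]/J\to1/2$ for almost every
  $\theta$. This gives the inequality in (a) almost everywhere on
  $G(u_0)$. Countably many neighborhoods cover the generic experts, so
  there are countably many constructions in all. Let $a^B$ come from
  the first one that succeeds for $B$. This proves (a).

  For (b), choose $u_0$ such that $G=G(u_0)$ has positive probability.
  Since $\Ebb\abs{W_J-J/2}\le\sqrt J/2$, every learner has
  \begin{equation*}
    \Ebb[L_T\mid\theta\in G]\ge J_T/2-\sqrt{J_T}/(2\Pr(G)).
  \end{equation*}
  Let $T\to\infty$ and then $\eta\to0$, and use
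  Theorem~\ref{thm:upper} for the upper bound.
\end{proof}

The construction is local. Part (b) therefore remains true if the
learner is told that $B$ lies in a given subset of $\Bcal$ with
nonempty interior.

\section{Exogenous Arrivals\label{sec:exo}}

The arrivals of Section~\ref{sec:lower} react to the expert's
decisions. We now show that for $n\ge3$ some dependence on the expert
is essential to the lower bound. Throughout, $\Theta$ is a compact
subset of $\Bcal$.

\subsection{A Bound on the Number of Trajectories}

The next lemma is a version of the perceptron cycling
theorem~\cite{Block}. We include a proof because we need slack in the
hypothesis and a constant that is uniform over $\Theta$.

\begin{lemma}\label{lem:cycling}
  For every $c>0$ there is a constant $C$, depending only on $c$,
  $\Scal$ and $\Theta$, with the following property. Let $B\in\Theta$,
  $u_0=0$ and $u_{t+1}=u_t-\delta_t$, where $\delta_t\in\Scal-\Scal$
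  and $\ip{\delta_t}{Bu_t}\ge-c$. Then $\norm{u_t}_\infty\le C$ for
  all $t$.
\end{lemma}
\begin{proof}
  In this proof, lengths, distances and projections refer to the inner
  product $(u,v)=\ip{u}{Bv}$. Let $E$ range over the finitely many
  subspaces spanned by subsets of $\Scal-\Scal$, including $\set{0}$.
  By compactness, there are $R,\gamma>0$ independent of $B\in\Theta$
  such that every $\delta\in\Scal-\Scal$ has $\norm{\delta}\le R$, and
  $\dist(\delta,E)\ge\gamma$ whenever $\delta\notin E$. Define
  \begin{equation*}
    r_0=0,\qquad g_k=c+R^2+R\sqrt{r_k},\qquad r_{k+1}=r_k+1+g_k^2/\gamma^2,
  \end{equation*}
  and let $\Phi(u)=\max_E\set{\dist(u,E)^2+r_{\dim E}}$. We show that
  $\Phi$ does not increase in a step from $u$ to $w=u-\delta$.

  Let $E$ attain the maximum at $w$, and let $k=\dim E$. It suffices
  to show that $\dist(u,E)\ge\dist(w,E)$. This is clear if
  $\delta\in E$. Otherwise, let $\delta^\perp$ be the component of
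  $\delta$ orthogonal to $E$. Comparing $E$ with $\set{0}$ shows that
  the projection $w_E$ of $w$ on $E$ has $\norm{w_E}^2\le r_k$. Hence
  \begin{equation*}
    (w,\delta^\perp)=(u,\delta)-\norm{\delta}^2-(w_E,\delta)\ge-g_k.
  \end{equation*}
  Comparing $E$ with $E+\Rbb\delta$ shows that
  $(w,\delta^\perp)^2/\norm{\delta^\perp}^2\ge r_{k+1}-r_k$, so
  $\abs{(w,\delta^\perp)}>g_k$. Therefore $(w,\delta^\perp)>0$, and
  \begin{equation*}
    \dist(u,E)^2=\dist(w,E)^2+2(w,\delta^\perp)+\norm{\delta^\perp}^2>\dist(w,E)^2.
  \end{equation*}
  We conclude that $\norm{u_t}^2\le\Phi(u_t)\le\Phi(0)\le r_n$. The
  norms defined by $B\in\Theta$ are uniformly equivalent to
  $\norm{\cdot}_\infty$.
\end{proof}

\begin{theorem}\label{thm:records}
  There is a constant $C$, depending only on $\Scal$ and $\Theta$,
  such that the following holds for every arrival sequence and all
  $T\ge1$ and $X\ge2$. The experts in $\Theta$ generate at most
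  $C(XT)^q$ different records of length $T$ with $X_T\le X$.
\end{theorem}
\begin{proof}
  Partition the $q$-dimensional sphere into $O(X^q)$ pieces of
  diameter at most $1/X$. Take $B,B'\in\Theta$ such that $\bar B$ and
  $\bar B'$ lie in the same piece and both records have $X_T\le X$.
  Primes will mark the trajectory of $B'$.

  Fix $t<T$ and let $\delta=\mu(x_t';B)-s_t'\in\Dcal\cup\set{0}$.
  Since $\ip{\delta}{\bar B'x_t'}\le0$, equation (\ref{eq:sphere})
  gives
  \begin{equation*}
    \ip{\delta}{Bx_t'}\le\kappa(B)\ip{\delta}{(\bar B-\bar B')x_t'}=O(1).
  \end{equation*}
  Together with (\ref{eq:idle}), this shows that $d_t'$ maximizes
  $\ip{\cdot}{Bx_t'}$ over $\Scal$ up to a constant. By
  (\ref{eq:idle}) again, $d_t$ maximizes $\ip{\cdot}{Bx_t}$ up to a
  constant. Both departure vectors belong to $\Scal$, so
  \begin{equation*}
    \ip{d_t-d_t'}{B(x_t-x_t')}\ge-c
  \end{equation*}
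  for a constant $c$ that depends only on $\Scal$. The arrivals cancel
  in $u_t=x_t-x_t'$, which leaves $u_{t+1}=u_t-(d_t-d_t')$. By
  Lemma~\ref{lem:cycling}, the two trajectories stay within a constant
  distance for $T$ slots.

  Fixing $B$ and varying $B'$, we find that all the trajectories under
  consideration from one piece lie in a single set $Z$ of $O(T)$
  lattice points. Each record is determined by the expert's decisions
  on $Z$. By Lemma~\ref{lem:count}, the piece contributes $O(T^q)$
  records.
\end{proof}

\subsection{Mistake Bounds}

An arrival process is \emph{exogenous} if the law of the whole
sequence $(a_t)$ is the same for every expert and the sequence is
independent of the learner's randomization. Any dependence across
queues and across time is allowed.

\begin{theorem}\label{thm:exo}
  Fix $\Scal$ and $A$.
  \begin{enumerate}
  \item[(a)] For every $A$-bounded exogenous arrival law and every
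    $T$, there is a learner that knows the law and satisfies, for
    every $B\in\Theta$,
    \begin{equation*}
      \Ebb L_T\le\Ebb\left[\frac q2\log_2(X_TT)+\log_2\log_2X_T\right]+C
      \le(q+o(1))\log_2T.
    \end{equation*}
    The constant $C$ depends only on $\Scal$ and $\Theta$.
  \item[(b)] Fix any $A$-bounded arrival sequence, unknown to the
    learner. For almost every expert, Algorithm~\ref{algo:sample}
    satisfies $L_T\le q\log_2T+\log_2\log_2T+O(1)$. The constant may
    depend on the expert and the sequence.
  \end{enumerate}
\end{theorem}
\begin{proof}
  (a) First draw $B$ from an arbitrary prior $\pi$ on $\Theta$, and
  run Algorithm~\ref{algo:vote} with that prior. Condition on the
  arrivals, which are independent of $B$. Then $\pi(V_T)$ is the
  probability of the observed record. Give each possible record the
  weight $1/(j(j+1)C(2^jT)^q)$, where $j=\lceil\log_2X_T\rceil$ and
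  $C$ is from Theorem~\ref{thm:records}. These weights sum to at most
  $1$. By Gibbs' inequality,
  \begin{equation*}
    \Ebb\log_2\frac{1}{\pi(V_T)}\le\Ebb\log_2\bigl(j(j+1)C(2^jT)^q\bigr).
  \end{equation*}
  Lemma~\ref{lem:vote} now gives the stated bound on average over
  $\pi$, with a new constant $C$.

  Consider the zero-sum game in which one player picks a deterministic
  learner, the other picks $B\in\Theta$, and the payoff is the
  expected number of mistakes minus the first bound in (a). Only
  finitely many backlogs are reachable in $T$ slots, so each player
  has finitely many distinguishable strategies. We have shown that
  every mixed strategy of the second player has a reply with payoff at
  most zero. The minimax theorem gives one randomized learner with
  payoff at most zero against every $B\in\Theta$.

  (b) Let $\pi$ be uniform on $\Delta$ and let $T=2^i$ with $i\ge1$.
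  The experts in $\Theta$ generate at most $M_i=C(AT^2)^q$ records. So
  those with $\pi(V_T)<1/(i^2M_i)$ have total mass at most $i^{-2}$.
  By the Borel--Cantelli lemma and (\ref{eq:sampled}), the bound holds
  at all large powers of two for almost every $B\in\Theta$. It extends
  to all $T$ because $L_T$ is non-decreasing. Finally, $\Bcal$ is a
  countable union of compact sets.
\end{proof}

For i.i.d.\ arrivals, these bounds improve as the load decreases.

\begin{corollary}\label{cor:iid}
  Let the arrivals be exogenous, i.i.d.\ and bounded, with mean
  $\lambda$. If $\lambda\in P$, the learner of
  Theorem~\ref{thm:exo}(a) has $\Ebb L_T\le(3q/4+o(1))\log_2T$ for
  every $B\in\Theta$. If $\lambda$ is in the interior of $P$, the
  learner of Theorem~\ref{thm:upper} has
  $\Ebb L_T\le(nq/2+o(1))\log_2\ln T$ for every expert.
\end{corollary}
\begin{proof}
  Let $\Psi_t=\ip{x_t}{Bx_t}$. By (\ref{eq:idle}), there is a constant
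  $c$ with
  \begin{equation*}
    \Ebb[\Psi_{t+1}-\Psi_t\mid x_t]\le c-2\max_{s\in\Scal}\ip{s-\lambda}{Bx_t}.
  \end{equation*}
  If $\lambda\in P$, the maximum is non-negative. Then $\Psi_t+c(T-t)$
  is a non-negative supermartingale for $t\le T$, so
  $\Pr(\max_{t\le T}\Psi_t\ge z)\le cT/z$. It follows that
  $\Ebb\log_2X_T\le\frac12\log_2T+O(1)$.

  If $\lambda$ is interior, the maximum is at least a positive
  multiple of $\sqrt{\Psi_t}$. Then $\sqrt{\Psi_t}$ has bounded
  increments and uniformly negative drift outside a bounded set. Such
  a process has an exponential moment that is bounded uniformly in
  $t$~\cite{Hajek}, so $\Ebb X_T=O(\ln T)$. In both cases, Jensen's
  inequality completes the proof.
\end{proof}

\section{A Demonstration of Tightness\label{sec:demo}}

Consider $n\ge3$ independent servers, so that $\Scal=\set{0,1}^n$ and
$q=(n-1)(n+2)/2$. The expert selects queue $i$ if its score
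$(Bx)(i)$ is positive, and does not select it if the score is
negative. Let $\Theta$ consist of the normalizations of the symmetric
matrices with unit diagonal and off-diagonal entries in
$[-1/(2n),0]$. These matrices are positive-definite by diagonal
dominance.

\begin{theorem}\label{thm:tight}
  For every $T$ there is a $2$-bounded arrival sequence such that
  every learner, even one that knows the sequence, has
  \begin{equation*}
    \sup_{B\in\Theta}L_T\ge\left(\frac{(n-1)(n-2)}{2}-o(1)\right)\log_2T.
  \end{equation*}
\end{theorem}
\begin{proof}
  Let $K_0$ be the least power of two that is at least $2n$, and let
  $K>K_0$ be another power of two. Before normalization, set
  $B(i,i)=1$ for all $i$ and $B(i,n)=-1/(2K)$ for $i<n$. For $i<j<n$,
  set
  \begin{equation*}
    B(i,j)=-\beta_{ij},\qquad\beta_{ij}=(z_{ij}+1/3)/K^2,
  \end{equation*}
  where the $z_{ij}$ are independent and uniform on
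  $\set{0,\dots,K^2/K_0-1}$. We design a fixed sequence of
  experiments, each of which reveals exactly one new binary digit of
  one $z_{ij}$.

  We treat the pairs $(i,j)$ in turn, starting each from an empty
  system. Only queues $i$, $j$ and $n$ receive arrivals. Denote their
  backlogs by $h$, $k$ and $v$, and write $\beta=\beta_{ij}$. In a
  nonempty system, every other queue has a negative score and reveals
  nothing. During the experiments we will have $k\le K$,
  $h\le\beta k+2$ and $v\le2K$, with $v>0$ only when $k=K$. Under
  these conditions, queues $j$ and $n$ have positive scores exactly
  when they are nonempty. Fixed arrivals in $\set{0,1,2}$ can
  therefore hold $k$ and $v$ constant or move them by one in each
  slot. Queue $i$ is served when
  \begin{equation*}
    h>\beta k+v/(2K).
  \end{equation*}
  The term $1/3$ in $\beta$ excludes equality when $k$ is a power of
  two.

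  \emph{Leading digits.} Keep $v=0$. For $k=2K_0,4K_0,\dots,K$ in
  turn, do the following. Raise queue $j$ to $k$ with no arrivals to
  queue $i$, which stays below its threshold. Then send one customer
  to queue $i$ in each of $k$ slots, and none in the next slot. The
  backlog $h$ rises to $\lfloor\beta k\rfloor+1$, stays there, and
  finally drops to $\lfloor\beta k\rfloor$. This experiment reveals
  $\lfloor\beta k\rfloor$ and nothing else.

  \emph{Remaining digits.} Hold $k=K$ and write $\beta K=H+f$, where
  $H$ is an integer and $0<f<1$. Now $h=H$. For $r=1,\dots,\log_2K$ in
  turn, do the following. Raise $v$ from $0$ to $2K$, pausing at
  $v=2Kl/2^r$ for $l=1,\dots,2^r$. In each pause, send one customer to
  queue $i$ and wait one more slot. While $f+l/2^r<1$, that customer
  is served and $h$ returns to $H$. At the first pause with
  $f+l/2^r>1$, the customer stays. At all later pauses, $h$ rises to
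  $H+2$ and returns to $H+1$. No customer leaves queue $i$ between
  pauses. The sweep therefore reveals $\lfloor2^rf\rfloor$ and nothing
  else.

  To reset after a sweep, raise $h$ to $H+2$. Then lower $v$ to $0$
  while sending one customer to queue $i$ in every slot. Queue $i$ is
  served in all these slots, whatever $f$ is. Two slots with no
  arrivals to queue $i$ then restore $h=H$.

  After the last sweep, $\lfloor\beta K^2\rfloor=z_{ij}$ is known.
  Stop all arrivals for $2K$ slots. Since $\ip{x}{Bx}>0$ for $x\ne0$,
  some customer leaves in every slot until the system is empty. The
  decisions in these slots depend only on $z_{ij}$.

  There are $\binom{n-1}{2}\log_2(K^2/K_0)$ experiments, and they take
  $O(n^2K\ln K)$ slots in all. Given the past, each has two equally
  likely records. The arrivals are fixed, so the two records first
  differ in a decision at a common backlog. The learner errs there
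  with probability at least $1/2$. Choosing $K$ of order
  $T/(n^2\ln T)$ gives the result.
\end{proof}

For this system, the leading constant under exogenous arrivals lies
between $(n-1)(n-2)/2$ and $(n-1)(n+2)/2$. Under arbitrary bounded
arrivals it is $n(n-1)(n+2)/4$. With $16$ queues, for example, the
first is between $105$ and $135$, while the second is $1080$.

\section{Extensions\label{sec:extensions}}

Theorem~\ref{thm:upper} uses only the fact that decisions are
determined by the signs of $\ip{\delta}{Bx}$ for
$\delta\in\set{-D,\dots,D}^n$. If we define the $j$-classes by these
signs, the same proof gives (\ref{eq:upper}) with $q=p-1$ in more
general settings. The set $\Scal\subseteq\set{0,\dots,D}^n$ need not
be down-closed, and it may change from slot to slot if the learner
observes it.

This observation also bears on the question in~\cite{Master} about
approximate computation of $\mu$. Suppose that the expert runs a known
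deterministic heuristic that consults $B$ only through such signs, at
current or past backlogs. Greedy selection and local search with a
warm start are examples. Letting each matrix vote with the output of
the heuristic, we again obtain (\ref{eq:upper}) with $q=p-1$, however
poor the approximation is. The set $V_t$ need not be convex in this
case, so we make no claim about running time.

Finally, suppose that the expert departs from its rule arbitrarily in
$K$ slots. Use the prior of Theorem~\ref{thm:upper} as initial
weights, predict by weighted plurality, and after each mistake halve
the weights of the matrices that were wrong~\cite{LW}. Each mistake
multiplies the total weight by at most $3/4$, while the representative
of the expert's class is halved at most $K$ times. The number of
mistakes is therefore $O(n^3\ln(DX_T)+K)$.

\section{Conclusions and Future Work\label{sec:conclusions}}

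We have determined, including the leading constant, how many decisions
a learner must get wrong while emulating a projective cone scheduler
under arbitrary bounded arrivals. The constant depends only on the
number of queues and on whether the capacity region is a simplex.
Exogenous arrivals reduce it by a factor of at least $n/2$, because
nearby schedulers driven by the same arrivals keep their backlogs
within a bounded distance.

Two questions remain. Algorithm~\ref{algo:sample} attains the optimal
constant for almost every expert, whereas our algorithm for every
expert is not polynomial in $n$. We do not know whether a
polynomial-time learner can make $O(n^3\ln T)$ mistakes against every
expert. Also, Corollary~\ref{cor:iid} gives only upper bounds. The
exact constant for a given i.i.d.\ arrival law may depend on the face
of the capacity region that is loaded, and finding it is open.

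\end{document}
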